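# Influence and Misspellings in Social Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When two friends use the same misspelled tag, one suspects that one copied the other. We ask when such evidence determines *how much* copying takes place. We consider a tag with $K$ spellings and allow the network, the adopters, their times, and the pattern of copying to be arbitrary. We assume that a user who copies keeps the spelling, and that users who adopt on their own spell independently according to a fixed distribution $\mu$.

The answer is governed by the subset sums of $\mu$. Suppose that each of $n$ adopters sees at most $b$ cascades besides her own, and that each cascade reaches $o(n)$ adopters. Then the fraction of adoptions due to copying can be estimated consistently if and only if $\mu$ has at least $b$ distinct subset sums strictly between 0 and 1. Thus $\lceil\log_2(b+2)\rceil$ spellings with suitable frequencies are necessary and sufficient, while equally likely spellings must number $b+1$.

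Below the threshold we find the minimax rate. Above it, the error that persists with unlimited data is the product of the distinct nonzero subset sums, up to factors depending only on $K$ and $b$. The estimator is explicit. The matching lower bound combines the dual Ramsey theorem with a noetherianity theorem for words.

**Keywords:** Social influence, Homophily, Tagging, Identifiability

## 1. INTRODUCTION

Friends act alike because they influence each other, because similar people become friends, and because they share an environment. Anagnostopoulos, Kumar, and Mahdian [1] proposed the shuffle and edge-reversal tests to separate the first cause from the others. Their guarantee assumes that activation times are i.i.d. in the absence of influence, and they left a quantitative measure of influence as an open direction. Later work showed that influence and latent homophily are generically confounded [9]. There are tests that tolerate latent homophily under restrictions on the dynamics [13], and bounds that hold when its strength is limited [3].

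Near the end of [1] there is a different kind of evidence. The tag "graffiti" showed essentially no sign of influence on Flickr, the misspelling "grafitti" showed a little, and the rarer "graffitti" showed more. The authors liken this to homework solutions that contain the same mistake. A shared interest explains why two friends photograph graffiti, but it is a poor explanation of why they misspell it in the same way.

Shared errors have been used to estimate the copying of citations [10] and to detect dependent data sources [4]. Shared genotypes are used similarly to estimate disease transmission [11]. Counting matches works well when chance matches are negligible. A tag has only a few spellings, however, and a user with several active friends will often match one by accident. The correction for this depends on whether those friends copied from a common source, which is itself hidden. We therefore ask: *how many spellings does it take to measure influence when everything else is arbitrary?*

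The closest mathematical work is on divide and color models, in which the blocks of a hidden partition are colored independently. For two colors, Steif and Tykesson [12, Theorem 2.1] determined when the law of the colors determines the law of the partition. Forsström and Steif [6] computed the dimension of the ambiguity. Our question concerns the number of blocks, for any number of colors.

**Our contributions.** We work in the copying model of Section 2, whose main assumption is that spontaneous spellings are independent of everything else. Let $d$ be the number of distinct subset sums of the spelling frequencies in $(0,1)$. For almost every choice of frequencies, $d=2^K-2$.

We give an unbiased estimator of the fraction of copied adoptions when each user sees at most $d$ cascades besides her own. With three spellings of generic frequencies this allows six cascades, so a user may well have seen every spelling already. We prove that $d$ is the exact threshold for every distribution, and we determine the order of the optimal error on both sides of it (Theorem 1).

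The main step is an identity for colored partitions (Theorem 5). It extends the two-color examples of [12] to all color distributions, using the smallest possible number of blocks. We also treat networks with a bounded number of earlier friends per user, and show that time stamps cannot be dispensed with. The paper is theoretical, and we report no experiments.

**Organization.** Section 2 defines the model. Section 3 presents the estimator and the main theorem. Section 4 proves the identity behind the lower bound. Section 5 considers small neighborhoods and missing time stamps.

## 2. A MODEL OF COPYING

Let $G$ be a directed graph and let $W$ be the set of $n$ users who adopt a tag, in any spelling. User $v$ adopts at time $\tau_v$. Her *earlier friends* $\Gamma(v)$ are the users $u\in W$ that have an edge to $v$ and satisfy $\tau_u<\tau_v$. Put $a_v=|\Gamma(v)|$.

**Influence.** Each adopter is either *spontaneous* or *copies* one member of $\Gamma(v)$. This defines a forest whose roots are the spontaneous adopters. We call its trees *cascades*. The graph, the adopters, the times, and the forest together form a *configuration*. We wish to estimate
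$$\theta=\frac{\#\{v\in W: v\text{ copies}\}}{n}.$$
No distribution is assumed for the configuration, so homophily and time-varying confounding are unrestricted. The correlation model of [1] is a special case with $\theta=0$.

**Spellings.** There are $K\ge2$ spellings, with positive probabilities $\mu=(\mu_1,\dots,\mu_K)$. Given the configuration, each root draws a spelling independently from $\mu$, and her whole cascade uses it. Let $X_v$ be the spelling of $v$. We observe $G$, $W$, $\tau$, and $X$, but not the forest. We take $\mu$ as known until Section 3.3.

This assumption excludes spellings that are themselves homophilous, such as regional variants. It also excludes spellings that affect who copies whom.

**Exposure and reach.** The *exposure* $b_v$ is the number of cascades, other than that of $v$, that meet $\Gamma(v)$. It is at most the observable number $a_v$. The *reach* of a cascade is the number of adopters who belong to it or have an earlier friend in it.

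Let $\mathrm{Err}(n,b,M)$ be the smallest worst-case root mean squared error of any estimator of $\theta$. The worst case is over configurations with $n$ adopters, all exposures at most $b$, and all reaches at most $M$.

**Subset sums.** Write $[K]=\{1,\dots,K\}$ and $\mu(A)=\sum_{c\in A}\mu_c$. Define
$$\mathcal S=\{\mu(A):A\subseteq[K]\},\qquad d=|\mathcal S|-2,\qquad \delta=\prod_{s\in\mathcal S\setminus\{0\}}s .$$
Here $\mathcal S$ is a set, so equal sums are counted once. It contains 0 and 1 and is symmetric under $s\mapsto1-s$. We have $K-1\le d\le2^K-2$. The lower value is attained by uniform $\mu$, and the upper by almost every $\mu$.

For a partition $\pi$ of $[N]$, let $|\pi|$ be its number of blocks. Let $P_\pi$ be the law on $[K]^N$ obtained by giving the blocks independent spellings from $\mu$.

## 3. METHODOLOGY

### 3.1 Measuring influence

A user whose spelling differs from those of all her earlier friends is certainly spontaneous. We count such users in several ways and extrapolate.

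Choose sets $A_1,\dots,A_k\subset[K]$ whose masses $s_i=\mu(A_i)$ are distinct and lie in $(0,1)$. Let $Y_0$ be the number of adopters with $a_v=0$, and let
$$Z_i=\#\{v:\ a_v\ge1,\ X_u\in A_i\text{ for all }u\in\Gamma(v),\ X_v\notin A_i\}.$$
Our estimator is
$$\hat\theta=1-\frac1n\Big(Y_0+\sum_{i=1}^k\lambda_iZ_i\Big),\qquad \lambda_i=\frac1{s_i(1-s_i)}\prod_{j\ne i}\frac{1-s_j}{s_i-s_j}.\tag{1}$$

The idea is that the probability of a monochromatic set is a generating function for its number of blocks, as observed in [12, Lemma 2.2]. Each subset of the spellings evaluates this function at one point, and we need its value at 1.

### 3.2 The subset-sum threshold

**THEOREM 1.** *For every $K\ge2$ there are $M_0$ and $\kappa>0$, depending only on $K$, such that the following holds for all $\mu$, all $b\ge1$, and all $M_0\le M\le n$.*

1. *If $b<K$, then $\mathrm{Err}(n,b,M)=\Theta(1/\sqrt n)$.*
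2. *If $K\le b\le d$, then $\mathrm{Err}(n,b,M)=\Theta(\sqrt{M/n})$.*
3. *If $b>d$, then*
$$\kappa\,\delta\ \le\ \mathrm{Err}(n,b,M)\ \le\ \binom{b-1}{d}\delta+O(\sqrt{M/n}).$$

*The constants in $\Theta$ and $O$ depend only on $\mu$ and $b$.*

In particular, when $M_0\le M=o(n)$, consistent estimation is possible exactly when $b\le d$.

Part 3 also quantifies the value of rare misspellings. Suppose that $K-1$ misspellings have frequencies $\varepsilon q_1,\dots,\varepsilon q_{K-1}$, where the $q_i$ are fixed and have distinct subset sums. For fixed $b>2^K-2$, the error that remains as $M/n\to0$ is $\Theta(\varepsilon^{2^{K-1}-1})$ as $\varepsilon\to0$. One, two, and three misspellings give orders $\varepsilon$, $\varepsilon^3$, and $\varepsilon^7$.

PROOF. The upper bounds in parts 2 and 3 follow from Lemma 2 with $k=d$, since then $\prod_i(1-s_i)=\delta$ by symmetry. Lemma 3 gives part 1 and the lower bound in part 2.

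For the lower bound in part 3, take $N$, $L$, and $\sigma$ from Theorem 5, and let $M_0=\max(N,K+1)$. Differentiating the second identity of (2) at $t=1$ gives
$$\sum_\pi\sigma(\pi)|\pi|=\prod_{s\in\mathcal S\setminus\{1\}}(1-s)=\delta.$$
Now apply Lemma 4. Each group has $N$ members and at most $d+2$ cascades. Hence every reach is at most $N\le M$, and every exposure is at most $d+1\le b$. The bound follows with $\kappa=1/(2NL)$. □

**LEMMA 2.** *If exposures are at most $b$ and reaches are at most $M$, then the estimator (1) satisfies*
$$0\le \mathrm E\hat\theta-\theta\le\binom{b-1}{k}\prod_{i=1}^k(1-s_i),\qquad \mathrm{Var}\,\hat\theta\le\Big(\sum_i|\lambda_i|\Big)^2\frac{(b+1)M}{n}.$$
*In particular, it is unbiased when $b\le k$.*

PROOF. An adopter with $a_v=0$ is spontaneous and is counted once in $Y_0$. An adopter who copies contributes to no $Z_i$.

Let $v$ be a root with $a_v\ge1$. Her own cascade does not meet $\Gamma(v)$, so $b_v\ge1$, and she contributes to $Z_i$ with probability $(1-s_i)s_i^{b_v}$. Her expected contribution to $\sum_i\lambda_iZ_i$ is therefore $\tilde g(1)$, where $\tilde g$ is the Lagrange interpolant of $g(s)=s^{b_v-1}$ at $s_1,\dots,s_k$. By the interpolation remainder formula, for some $\xi\in(0,1)$,
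$$1-\tilde g(1)=\frac{g^{(k)}(\xi)}{k!}\prod_i(1-s_i),\qquad 0\le\frac{g^{(k)}(\xi)}{k!}\le\binom{b_v-1}{k}.$$
Summing over the roots bounds the bias.

Each adopter's contribution is at most $\sum_i|\lambda_i|$ in absolute value. It is a function of the spellings of the at most $b+1$ cascades that reach her. Two contributions are independent unless some cascade reaches both adopters. Hence at most $n(b+1)M$ covariances are nonzero. □

**LEMMA 3.** *Let $K+1\le M\le n$. If $1\le b<K$, then $\mathrm{Err}=\Theta(1/\sqrt n)$. If $b\ge K$, then $\mathrm{Err}=\Omega(\sqrt{M/n})$.*

PROOF. Suppose first that $b<K$. Let $B_v$ be the set of spellings used in $\Gamma(v)$. Put $U_v=1/(1-\mu(B_v))$ if $X_v\notin B_v$, and $U_v=0$ otherwise. If $v$ copies, then $U_v=0$.

Reveal the spellings in time order. If $v$ is a root, then $B_v\ne[K]$ and $X_v$ is independent of the past. Given the past, $U_v$ thus has mean 1 and second moment at most $1/\min_c\mu_c$. Martingale differences are orthogonal, so $1-\frac1n\sum_vU_v$ is unbiased with variance at most $1/(n\min_c\mu_c)$.

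For the lower bounds we use disjoint groups, each controlled by an independent fair bit, and leave the remaining adopters isolated. The Bayes squared error for $n\theta$ is then the sum, over groups, of the expected posterior variance of the number of copiers.

For $b\ge1$, take $\lfloor n/2\rfloor$ pairs, and let the bit decide whether the second member copies the first. With probability at least $\mu_1/2$, both use spelling 1. The posterior variance is then $\mu_1/(1+\mu_1)^2\ge\mu_1/4$. Thus $\mathrm{Err}^2\ge\lfloor n/2\rfloor\mu_1^2/(8n^2)$.

For $b\ge K$, take $\lfloor n/M\rfloor$ groups. Each has $K$ spontaneous leaders and $M-K$ later followers, who see exactly these leaders. If the bit is 0, the followers are spontaneous. If it is 1, each follower independently copies leader $c$ with probability $\mu_c$.

With probability $\prod_c\mu_c$, leader $c$ uses spelling $c$ for every $c$. On this event the followers' spellings are i.i.d. from $\mu$ under either bit, so the posterior of the bit remains fair. Therefore
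$$\mathrm{Err}^2\ge\Big\lfloor\frac nM\Big\rfloor\frac{(M-K)^2}{4n^2}\prod_c\mu_c\ge\frac{\prod_c\mu_c}{8(K+1)^2}\cdot\frac Mn.\qquad\square$$

**LEMMA 4.** *Let $\sigma\neq0$ be a signed measure on partitions of $[N]$ with $\sum_\pi\sigma(\pi)P_\pi=0$, and let $n\ge N$. Consider configurations made of isolated adopters and disjoint groups of $N$, where the cascades of each group form a partition in the support of $\sigma$. On these, every estimator has worst-case error at least*
$$\frac{\big|\sum_\pi\sigma(\pi)|\pi|\big|}{2N\|\sigma\|_1}.$$

PROOF. The total mass of $\sigma$ is zero. Its positive and negative parts, divided by $\|\sigma\|_1/2$, are therefore probability measures $\nu_+$ and $\nu_-$. They induce the same law of spellings.

Form $\lfloor n/N\rfloor\ge n/(2N)$ groups. In each group, member $i$ adopts at time $i$ and sees all earlier members. Any partition can be realized by letting the later members of each block copy its first member.

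Draw the partitions independently, either all from $\nu_+$ or all from $\nu_-$. The observed data have exactly the same law in the two cases. The two values of $\mathrm E\theta$ differ by at least $|\sum_\pi\sigma(\pi)|\pi||/(N\|\sigma\|_1)$. The mean of any estimator misses one of them by at least half this amount. □

### 3.3 Unknown frequencies

When $b\le d$, the error $O(\sqrt{M/n})$ can be attained without knowing $\mu$. The empirical frequencies $\hat\mu$ are unbiased, and each has variance at most $M/n$.

Define the *gap* of a family $A_1,\dots,A_b$ as the smallest distance between two entries of the list $0,1,\mu(A_1),\dots,\mu(A_b)$. The best gap $\gamma$ is positive. Choose the family with the best empirical gap, use $\hat\mu$ in (1), and clip the result to $[0,1]$. If that gap is zero, output 0.

By Chebyshev's inequality, $\|\hat\mu-\mu\|_1\le\gamma/4$ except with probability $O(M/n)$. On this event the chosen family has true and empirical gaps at least $\gamma/2$, and the $\lambda_i$ are Lipschitz on that range. Since $Z_i\le n$, using $\hat\mu$ changes (1) by $O(\|\hat\mu-\mu\|_1)$. Lemma 2, applied to each of the finitely many families with positive gap, completes the argument.

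## 4. INDISTINGUISHABLE CASCADES

We now show that no statistic improves on the threshold reached by counting subsets.

**THEOREM 5.** *For every $K$ there are $N$ and $L$ with the following property. For every $\mu$ there is a signed measure $\sigma$, supported on partitions of $[N]$ with at most $d+2$ blocks, such that $\|\sigma\|_1\le L$ and*
$$\sum_\pi\sigma(\pi)P_\pi=0,\qquad\sum_\pi\sigma(\pi)\,t^{|\pi|}=\prod_{s\in\mathcal S}(t-s).\tag{2}$$

The number of blocks is optimal. The probability that all spellings lie in $A$ is $\mu(A)^{|\pi|}$, so the first identity forces $\sum_\pi\sigma(\pi)t^{|\pi|}$ to vanish on $\mathcal S$. If this polynomial is nonzero, its degree is at least $d+2$. For $K=2$, the examples in [12, Theorem 2.1] are multiples of such measures, with $N=3$ or $4$.

The plan is as follows. Ramsey's theorem needs finitely many colors, so we first solve (2) over finite rings. We then pass to an exact solution whose coefficients are integer polynomials in $\mu$.

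### 4.1 Setting and tools

A surjection $f:[N]\to[j]$ is *rigid* if $\min f^{-1}(1)<\dots<\min f^{-1}(j)$. Let $\Pi(N,j)$ be the set of rigid surjections. They correspond to the partitions of $[N]$ into $j$ blocks, and they are closed under composition.

View a word $x\in[K]^j$ as a map $[j]\to[K]$. Let $\mathrm{first}(x)$ list its distinct letters in order of first appearance. Every word factors uniquely as $\mathrm{first}(x)\circ f$ with $f$ rigid. Also $\mathrm{first}(x\circ g)=\mathrm{first}(x)$ whenever $g$ is rigid.

We use two published theorems.

**Dual Ramsey theorem** (Graham and Rothschild [7]). *Given $i\le r$ and a number of colors, the following holds for all large $N$. For every coloring of $\Pi(N,i)$ there is $g\in\Pi(N,r)$ such that $\{f\circ g:f\in\Pi(r,i)\}$ is monochromatic.*

**Noetherianity** (Sam and Snowden [8, Theorem 1.1.3 and Section 8]). *Let $R'$ be a commutative noetherian ring. For each $N$, let $U_N$ be a submodule of the free $R'$-module on $[K]^N$. Suppose that the family is stable under all maps $g^*:x\mapsto x\circ g$ with $g$ rigid. Then finitely many elements generate the family under these maps and $R'$-linear combinations.*

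In the language of [8], the category $\mathbf{OS}^{\mathrm{op}}$ is Gröbner. The module of words is a finite sum of principal projectives, one for each value of $\mathrm{first}(x)$.

Now fix $\mu$, write $p(A)=\sum_{c\in A}p_c$, and define
$$R=\mathbb Z[p_1,\dots,p_K]\big/\big(p(A)-p(B):\ \mu(A)=\mu(B)\big).$$
The homomorphism $p_c\mapsto\mu_c$ maps the set $S=\{p(A):A\subseteq[K]\}\subset R$ bijectively onto $\mathcal S$. Put $r=|S|=d+2$, so that $r>K$, and write
$$w(t)=\prod_{s\in S}(t-s)=\sum_{j=1}^r w_jt^j.$$
There is no constant term because $0\in S$.

Let $T_N$ be the free $R$-module on $[K]^N$. Let $E_N$ be the free $R$-module on $\bigcup_{j\le r}\Pi(N,j)$. For a word $x\in[K]^j$, put $p_x=p_{x_1}\cdots p_{x_j}$. Define linear maps $\Phi:E_N\to T_N$ and $\mathrm{ev}:E_N\to R[t]$ by
$$\Phi(f)=\sum_{x\in[K]^j}p_x\,[x\circ f],\qquad \mathrm{ev}(f)=t^j\qquad(f\in\Pi(N,j)).$$
Under $p_c\mapsto\mu_c$, the element $\Phi(f)$ becomes the law $P_f$. Precomposition $g^*$ by a rigid surjection commutes with $\Phi$ and preserves $\mathrm{ev}$.

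### 4.2 Theoretical analysis

PROOF OF THEOREM 5. Let $V$ be the free $R$-module on $t,\dots,t^r$, and let
$$J=\{\mathrm{ev}(\sigma):\ \sigma\in E_N\text{ for some }N,\ \Phi\sigma=0\}\subseteq V.$$
This is a submodule, since any two elements can be pulled back to a common $N$. We claim that $w\in J$.

Fix a maximal ideal $\mathfrak m$ of $R$ and an integer $k\ge1$. Let $e$ be the constant of Lemma 8. The ring $R/\mathfrak m^{k+e}$ is finite, because $R$ is finitely generated over $\mathbb Z$. Lemma 7 therefore gives $N$ and $\sigma\in E_N$ with
$$\Phi\sigma\in\mathfrak m^{k+e}T_N,\qquad \mathrm{ev}(\sigma)\equiv w\pmod{\mathfrak m^{k+e}}.$$
By Lemma 8, $\Phi\sigma=\Phi\sigma'$ for some $\sigma'\in\mathfrak m^kE_N$. Then $\Phi(\sigma-\sigma')=0$ and $\mathrm{ev}(\sigma-\sigma')\equiv w\pmod{\mathfrak m^k}$.

So the image of $w$ in the finitely generated module $V/J$ lies in $\mathfrak m^k(V/J)$ for all $\mathfrak m$ and $k$. By Krull's intersection theorem [5], this image vanishes in every localization at a maximal ideal. Hence it is zero, which proves the claim.

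We now have $\sigma\in E_N$ with $\Phi\sigma=0$ and $\mathrm{ev}(\sigma)=w$. Substituting $p_c\mapsto\mu_c$ gives (2).

For each $K$, only finitely many rings $R$ occur. Fix one solution for each ring, and pull them all back to a common $N$. Their coefficients are represented by finitely many integer polynomials, which are bounded on the probability simplex. This gives $L$. □

It remains to prove the lemmas. For a nonempty list $\alpha$ of distinct letters, put
$$q_\alpha(j)=\sum_{x\in[K]^j:\ \mathrm{first}(x)=\alpha}p_x .$$

**LEMMA 6.** *For every $\alpha$, we have $\sum_{j=1}^r w_jq_\alpha(j)=0$ in $R$.*

PROOF. Let $\alpha=(c_1,\dots,c_i)$ and $s_l=p_{c_1}+\dots+p_{c_l}$. A word with first appearances $\alpha$ consists of $c_1$, then any word over $\{c_1\}$, then $c_2$, then any word over $\{c_1,c_2\}$, and so on. Hence
$$Q(u):=\sum_jq_\alpha(j)u^j=\prod_{l=1}^i\frac{p_{c_l}u}{1-s_lu}.$$
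The sum in the lemma is the coefficient of $u^r$ in $Q(u)\prod_{s\in S}(1-su)$. The $s_l$ are distinct nonzero elements of $S$, so all denominators cancel. The factor for $s=0$ equals 1. The product is therefore a polynomial of degree at most $i+(r-1-i)=r-1$. □

**LEMMA 7.** *Let $I$ be an ideal with $B=R/I$ finite. For all large $N$ there is $\sigma\in E_N$ with $\Phi\sigma\in IT_N$ and $\mathrm{ev}(\sigma)\equiv w\pmod I$.*

PROOF. Suppose not. In the finite abelian group $T_N/IT_N\oplus V/IV$, the pair $(0,w)$ then lies outside the subgroup formed by the pairs $(\Phi\sigma,\mathrm{ev}\,\sigma)$. So some homomorphism to $\mathbb Q/\mathbb Z$ vanishes on this subgroup but not on $(0,w)$.

Its components are additive maps $\varphi_y:B\to\mathbb Q/\mathbb Z$ for $y\in[K]^N$, and $h_j:B\to\mathbb Q/\mathbb Z$ for $1\le j\le r$. They satisfy
$$h_j(\beta)=-\sum_{x\in[K]^j}\varphi_{x\circ f}(\beta p_x)\quad\text{for all }\beta\in B,\ f\in\Pi(N,j),\tag{3}$$
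and
$$\sum_jh_j(w_j)\ne0.\tag{4}$$

For each $i\le K$, color $f\in\Pi(N,i)$ by the tuple $(\varphi_{\alpha\circ f})_\alpha$, where $\alpha$ ranges over lists of $i$ distinct letters. There are only $|B|$ additive maps $B\to\mathbb Q/\mathbb Z$, so the number of colors is bounded independently of $N$.

Apply the dual Ramsey theorem successively for $i=1,\dots,K$. Later coarsenings preserve the homogeneity already obtained. For large $N$ we get $g\in\Pi(N,r)$ such that, for each $i\le K$, all $f\circ g$ with $f\in\Pi(r,i)$ have the same color. In other words, for $y\in[K]^r$ the map $\varphi_{y\circ g}$ depends only on $\alpha=\mathrm{first}(y)$. Call it $\varphi^\alpha$.

For each $j\le r$, pick any $f_j\in\Pi(r,j)$ and apply (3) with $f=f_j\circ g$ and $\beta=w_j$. Since $\mathrm{first}(x\circ f_j)=\mathrm{first}(x)$, we obtain
$$\sum_jh_j(w_j)=-\sum_\alpha\varphi^\alpha\Big(\sum_jw_jq_\alpha(j)\Big).$$
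The right side is zero by Lemma 6, contradicting (4). □

The last lemma is the Artin–Rees lemma with a constant that does not depend on $N$. The proof is the classical one [5], using the theorem of Sam and Snowden for finite generation.

**LEMMA 8.** *For each ideal $\mathfrak m$ of $R$ there is $e$ such that, for all $N$ and $k$,*
$$\Phi(E_N)\cap\mathfrak m^{k+e}T_N\subseteq\Phi(\mathfrak m^kE_N).$$

PROOF. The Rees ring $R'=\bigoplus_{i\ge0}\mathfrak m^iy^i\subseteq R[y]$ is noetherian. The modules
$$U_N=\bigoplus_{i\ge0}\big(\Phi(E_N)\cap\mathfrak m^iT_N\big)y^i$$
are submodules of the free $R'$-modules on $[K]^N$, and they are stable under the maps $g^*$. The family thus has finitely many generators. Splitting these into homogeneous parts, we may write them as $u_ly^{i_l}$ with $u_l\in\Phi(E_{N_l})$. Let $e=\max_li_l$.

Take $u\in\Phi(E_N)\cap\mathfrak m^{k+e}T_N$. Express $uy^{k+e}$ in terms of the generators and compare coefficients of $y^{k+e}$. This writes $u$ as a combination of elements $g^*u_l\in\Phi(E_N)$, with coefficients in $\mathfrak m^{k+e-i_l}\subseteq\mathfrak m^k$. □

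## 5. SMALL NEIGHBORHOODS AND TIME STAMPS

### 5.1 Few earlier friends

The groups in Theorem 5 contain few cascades, but the proof gives no bound on their size. We now bound the observable number $a_v$ instead of the exposure.

Let $m_j=\sum_c\mu_cz_c^j\in\mathbb R[z_1,\dots,z_K]$. Let $\rho$ be the least $j$ such that $m_j$ is a polynomial in $m_1,\dots,m_{j-1}$. The algebra generated by these weighted power sums was studied by Brookner, Corwin, Etingof, and Sam [2].

**THEOREM 9.** *Consider configurations with $a_v\le\Delta$ for all $v$ and reach at most $M$, where $\rho\le M\le n$.*

1. *If $\Delta\le\rho-2$, then $\theta$ has an unbiased estimator with error $O(\sqrt{M/n})$.*
2. *If $\Delta\ge\rho-1$, then every estimator has worst-case error at least a positive constant depending only on $\mu$.*

*Moreover, $d+2\le\rho\le K\cdot K!+1$. If every $\mu_c$ is a multiple of $1/D$ for an integer $D$, then $\rho\le D+1$.*

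For example, when $\mu$ is proportional to $(1,2,4,\dots,2^{K-1})$, the threshold is exactly $\Delta=2^K-2$.

PROOF. For a nonempty set $C$ of adopters, let $\chi(C)$ indicate that $C$ lies within one cascade. If the cascades divide $C$ into blocks of sizes $j_1,\dots,j_l$, then $\mathrm E\prod_{v\in C}z_{X_v}=m_{j_1}\cdots m_{j_l}$.

For $j<\rho$, there is a linear functional on forms of degree $j$ that equals 1 on $m_j$ and vanishes on all such products with $l\ge2$. Applying it to $\prod_{v\in C}z_{X_v}$ gives an unbiased estimator of $\chi(C)$ whenever $|C|<\rho$.

A user copies exactly when her cascade meets $\Gamma(v)$. Hence
$$\mathbf 1[v\text{ copies}]=\sum_{\emptyset\ne C\subseteq\Gamma(v)}(-1)^{|C|-1}\chi(C\cup\{v\}).$$
For $\Delta\le\rho-2$, every term has an unbiased estimator. The variance bound follows as in Lemma 2. This proves part 1.

For part 2, take a homogeneous relation
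$$m_\rho+\sum c_{j_1,\dots,j_l}\,m_{j_1}\cdots m_{j_l}=0,\tag{5}$$
where $l\ge2$ and $j_1+\dots+j_l=\rho$ in the sum. Spread each coefficient uniformly over the partitions of $[\rho]$ with those block sizes. This gives a signed measure $\sigma$ with weight 1 on the one-block partition.

The signed law $\sum_\pi\sigma(\pi)P_\pi$ is invariant under permuting coordinates, and its generating polynomial is the left side of (5). It is therefore zero. Consequently $\sigma$ annihilates $\chi(C)$ for $|C|<\rho$, since these indicators have unbiased estimators. Inclusion–exclusion gives $|\pi|=\sum_{\emptyset\ne C\subseteq[\rho]}(-1)^{|C|-1}\chi(C)$, so
$$\sum_\pi\sigma(\pi)|\pi|=(-1)^{\rho-1}.$$
Lemma 4 now applies with $N=\rho$, and its groups have $a_v\le\rho-1$.

It remains to bound $\rho$. Substitute the indicator vector of $A$ for $z$ in (5). This shows that $\mu(A)$ is a root of $t+\sum c_{j_1,\dots,j_l}t^l$, a nonzero polynomial of degree at most $\rho$. Thus $\rho\ge d+2$.

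If every $D\mu_c$ is an integer, then the $Dm_j$ are power sums of $D$ variables, some repeated. Newton's identities give $\rho\le D+1$.

For the general bound we follow the recursion in the proof of [2, Proposition 5.13]. The forms $m_1,\dots,m_K$ have no common nonzero complex zero [2, Proposition 2.6]. So $\mathbb R[z]$ is free of rank $K!$ over $\mathbb R[m_1,\dots,m_K]$, and each $z_c$ satisfies a monic polynomial of degree $K!$ over this subring. Let $H$ be the product of these $K$ polynomials. The identity $\sum_c\mu_cz_cH(z_c)=0$ expresses $m_{K\cdot K!+1}$ in terms of earlier $m_j$. □

### 5.2 Time stamps are needed

If the network has maximum degree three and $d\ge3$, Lemma 2 measures influence. Without the times, no finite number of spellings suffices.

**PROPOSITION 10.** *Fix any $\mu$ and suppose that the times are not observed. On symmetric networks of maximum degree three, with reach at most $\rho(\rho-1)$ and $n\ge\rho(\rho-1)$, every estimator has worst-case error at least a positive constant depending only on $\mu$.*

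PROOF. Use the measure $\sigma$ on partitions of $[\rho]$ from the proof of Theorem 9. Replace each $i\in[\rho]$ by a path with nodes $(i,j)$, $j\ne i$, and join $(i,j)$ to $(j,i)$. The maximum degree is at most three.

For any partition $\pi$, the paths belonging to one block form a connected subgraph. Choose a rooted spanning tree of it as a cascade, with times increasing away from the root. There are then $|\pi|$ cascades, and the spellings of the paths have law $P_\pi$. The graph does not depend on $\pi$, so the argument of Lemma 4 applies with groups of size $\rho(\rho-1)$. □

## 6. CONCLUSIONS

When spontaneous spellings are independent of the social process, shared mistakes give a quantitative measure of copying without any model of homophily or timing. What matters is the number of distinct subset sums of the spelling frequencies. Their number sets the threshold for consistent estimation, and their product sets the error beyond it.

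Several questions remain. Our constants $M_0$ and $\kappa$ are not explicit, and it would be useful to know how large the groups in Theorem 5 must be. Equality $\rho=d+2$ for all $\mu$ would show that $d+2$ users always suffice for some indistinguishable pair. We have proved it only when $\mathcal S=\{0,1/D,\dots,1\}$. It is related to the question in [2, Remark 2.7] on the number of generators of the power sum algebra. We have also not optimized the dependence of the sampling error on $\mu$, which matters when misspellings are rare. Finally, $\theta$ counts users who took the tag from a friend, and some of them might have adopted it anyway. Relating it to the effect of an intervention requires further assumptions.
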